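\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\gs}{g_{\text{s}}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bbm}{\boldsymbol{m}}
\newcommand{\BA}{\mathbb{A}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BK}{\mathbb{K}}
\newcommand{\BL}{\mathbb{L}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BS}{\mathbb{S}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CZ}{\mathcal{Z}}
\newcommand{\fd}{\mathfrak{d}}
\DeclareMathOperator{\Tr}{Tr}

\title{Independent Instantons for Generic Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

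\begin{abstract}
The resonant transseries of a one-cut matrix model has one sector for each distribution of eigenvalues and anti-eigenvalues over the nonperturbative saddles. We ask whether these sectors obey any exact algebraic or differential identity. Take a polynomial potential of degree at least three, with nondegenerate critical points, whose critical values have pairwise distinct differences. We prove that the free-energy sectors, regarded as formal series in the 't~Hooft and string couplings, are algebraically independent together with all their 't~Hooft-coupling derivatives. This holds even if convergent series, instanton exponentials and logarithms are allowed as coefficients. Each additional anti-eigenvalue yields sectors which remain independent over all partial derivatives of the sectors with fewer anti-eigenvalues. We also determine the Galois Lie algebra of the transseries solving the string equations: it consists of all Hamiltonian vector fields on the space of transseries parameters. The same results hold for the symmetric transseries of even potentials under the analogous condition, so that both the cubic and the quartic matrix model are covered.
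\end{abstract}

\tableofcontents

\section{Introduction and Summary}

The $1/N$ expansion of a matrix model diverges, and its completion requires instantons. The familiar ones move eigenvalues from the cut to a saddle of the effective potential \cite{d91,msw08}. The string equations admit more: their transseries solutions are resonant, with each instanton action accompanied by its negative \cite{gikm10,asv11}. Mari\~no, Schiappa and Schwick \cite{mss22} traced the extra sectors to \textit{anti-eigenvalues}, which tunnel on the second sheet of the spectral curve. A model with $p$ nonperturbative saddles thus comes with a lattice of amplitudes $F^{(\bn,\bbm)}(t,\gs)$, where $\bn\in\BN^p$ counts eigenvalues, $\bbm\in\BN^p$ counts anti-eigenvalues, and $t=\gs N$.

How many of these amplitudes are new functions? There are reasons to expect that few are. At a fixed positive integer $N$, all eigenvalue instantons are built from finitely many one-dimensional integrals. In some quantum-mechanical problems \cite{du13}, and for topological strings \cite{gm22}, there are exact formulae for instantons in terms of the perturbative series. And the most intricate configuration computed in \cite{mss22}, with two eigenvalues and one anti-eigenvalue, reduces at the orders considered there to a product of simpler ones plus a logarithmic multiple of the one-instanton sector. One may therefore hope for identities which generate the whole lattice from a finite part of it, or at least from its eigenvalue edge.

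We show that there are none. Assume that the critical points of the potential are nondegenerate and that the differences of its critical values are pairwise distinct. Theorem~\ref{thm:main} states that the formal series
\begin{equation}
\partial_t^j F^{(\bn,\bbm)}(t,\gs), \qquad j\geq0,\quad \bn,\bbm\in\BN^p,
\end{equation}
satisfy no polynomial relation, even with coefficients built from convergent series in $(t,\gs)$, instanton exponentials and logarithms. Those with at least $b$ anti-eigenvalues stay independent when all partial derivatives of all sectors with fewer than $b$ anti-eigenvalues are added to the coefficients. The same is true for the sectors of the recursion coefficient $R(t,\gs)$. Relations appear once shifts $t\mapsto t\pm\gs$ are included, and theorem~\ref{thm:galois} counts them exactly: they are accounted for by the string equations and one conserved symplectic form. Both theorems extend to even potentials, and so apply to the cubic and quartic models of \cite{mss22}.

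The proof uses three of the effects computed in \cite{mss22}: the tunneling of one eigenvalue, the tunneling of one anti-eigenvalue, and the resonant logarithm. Each gives rise to a symmetry of the set of all relations among the sectors. To leading order, the first two translate the transseries parameters and the third is the flow of a quartic Hamiltonian. Their commutators generate every Hamiltonian vector field, and no relation survives that many symmetries.

Let us place this within earlier work. Our symmetries obey an algebraic version of \'Ecalle's bridge equation \cite{e81}, and the use of alien derivations to prove independence also goes back to him. They form a Galois Lie algebra in the spirit of Umemura and Malgrange \cite{u96,m01}. The closest results concern second-order equations. Casale proved that the Galois groupoid of Painlev\'e~I is the full area-preserving one \cite{c08}, and this was extended to other Painlev\'e equations with general parameters, and to discrete ones, in \cite{cw18,cd22}. The dependence on parameters was included for Painlev\'e~VI in \cite{bcd22}. For $p=1$, with rational coefficients and without $t$-derivatives, theorem~\ref{thm:galois} is essentially of this known type. We are not aware of earlier results which cover arbitrary $p$, nor, already for the cubic and quartic models, the $t$-derivatives, the convergent coefficients or the free energy. The closed form of the transseries which we use is not new. Sums over filling fractions appear in \cite{bde00,msw08}, Fourier series for Painlev\'e tau functions in \cite{blmst16}, and the resonant version for general matrix models was proposed in \cite{krsst26}. The passage between large-$N$ instantons and expansions at fixed $N$ was studied in \cite{ms24}.

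The paper is organized as follows. Section~\ref{sec:setup} defines the transseries and the allowed coefficients, and states the theorems. Section~\ref{sec:proof} proves them. Section~\ref{sec:examples} treats the cubic model, even potentials and the quartic model, and compares our formulae with the data in \cite{mss22}. Appendix~\ref{app:closed} proves that the closed form solves the string equations, and appendix~\ref{app:one} contains the one analytic input, which concerns one-dimensional integrals.

Throughout, $t$ is a variable. We say nothing about relations which hold only at special values of $t$, and the determination of those values is an open problem. It would also be interesting to classify the relations for potentials which violate our hypothesis, and to treat multicritical string equations, where there is no parameter $N$ that one could set equal to $\pm1$ as we do below.

\section{Resonant Transseries and Their Possible Relations}\label{sec:setup}

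\subsection{The Transseries in Closed Form}

Let $V$ be a complex polynomial of degree $p+2\geq3$ with distinct critical points $x_0,\dots,x_p$. The cut grows out of $x_0$, and we write $a_i=V(x_i)-V(x_0)$. Our hypothesis is
\begin{equation}\label{eq:generic}
\text{the numbers } V(x_i)-V(x_j), \quad 0\leq i,j\leq p,\quad i\neq j, \quad\text{are pairwise distinct.}
\end{equation}
In particular the $2p$ numbers $\pm a_1,\dots,\pm a_p$ are distinct and nonzero.

The partition function and the recursion coefficients of its orthogonal polynomials are
\begin{equation}\label{eq:rs}
\begin{gathered}
\CZ_N=\frac1{N!}\int\prod_{i=1}^N\frac{\rmd\lambda_i}{2\pi}\,\Delta(\lambda)^2\,\rme^{-\frac1{\gs}\sum_iV(\lambda_i)},\\
r_n=\frac{\CZ_{n+1}\CZ_{n-1}}{\CZ_n^2},\qquad s_n=\langle\Tr M\rangle_{n+1}-\langle\Tr M\rangle_n .
\end{gathered}
\end{equation}
Let $L$ be the tridiagonal matrix with $L_{n,n+1}=1$, $L_{n,n}=s_n$ and $L_{n,n-1}=r_n$. Let $\partial$ denote the derivative with respect to $1/\gs$ \textit{at fixed $N$}, and let $U$ be a primitive of $V$. For any admissible contour one has the string equations \cite{biz80} and the Toda flow,
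\begin{gather}
V'(L)_{n,n}=0,\qquad V'(L)_{n,n-1}=n\gs,\label{eq:string}\\
\partial\log r_n=V(L)_{n-1,n-1}-V(L)_{n,n},\qquad \partial s_n=V(L)_{n,n-1}-V(L)_{n+1,n},\label{eq:toda}\\
\partial\log\CZ_N=-\frac1{\gs}\sum_{m<N\leq n}V'(L)_{m,n}\,U(L)_{n,m}.\label{eq:dF}
\end{gather}
The last sum is finite. It follows from a common shift of all eigenvalues, which gives $\gs\langle\Tr V\rangle=\langle\Tr V'\,\Tr U\rangle_{(\text{c})}$, and from the standard formula for this connected correlator.

Now place $\nu_i$ eigenvalues on the steepest-descent contour through $x_i$, and replace $N!$ by $\prod_i\nu_i!$. For vectors we write $|\nu|=\sum_i\nu_i$ (with no absolute values) and $\nu^2=\sum_i\nu_i^2$, and $e_i$ are the unit vectors. The saddle-point expansion reads \cite{bde00,kmt02}
\begin{equation}\label{eq:multicut}
\CZ(\nu)\simeq\frac{\kappa_\nu}{(2\pi)^{|\nu|/2}}\prod_{i=0}^pG_2(1+\nu_i)\ \Xi(\nu),\qquad
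\Xi(\nu)=\gs^{\nu^2/2}\exp\Big(-\frac1{\gs}\sum_{i}\nu_iV(x_i)+W(\nu)\Big).
\end{equation}
Here $G_2$ is the Barnes function, $\kappa_\nu=\prod_iV''(x_i)^{-\nu_i^2/2}\prod_{i<j}(x_i-x_j)^{2\nu_i\nu_j}$ with fixed square roots, and $W$ is the sum of connected ribbon graphs,
\begin{equation}\label{eq:W}
W(\nu)=\sum_{g\geq0}\gs^{2g-2}\,\mathcal G_g(\gs\nu)\ \in\ \gs\,\BC[\nu][[\gs]].
\end{equation}
Thus $W$ is polynomial in $\nu$ at each order, and is invariant under $(\nu,\gs)\mapsto(-\nu,-\gs)$. The expectation value of $\Tr M$ in this background is likewise a series $\mathsf m(\nu)\in\BC[\nu][[\gs]]$.

For $k\in\BZ$ let $B_k(x)=G_2(1+x+k)\,G_2(1+x)^{-1}\,\Gamma(1+x)^{-k}$. These are polynomials: for $k\geq0$ one has $B_k=\prod_{j=1}^{k-1}(x+j)^{k-j}$ and $B_{-k}=\prod_{j=0}^{k-1}(x-j)^{k-j}$. The transseries for $\CZ_{N+j}$ is
\begin{equation}\label{eq:tau}
\tau_j=\sum_{k\in\BZ^{p+1},\ |k|=j}\kappa_k\prod_{i=0}^p\sigma_i^{k_i}B_{k_i}(\nu_i)\ \Xi(\nu+k),
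\end{equation}
evaluated at
\begin{equation}\label{eq:subst}
\sigma_0=1,\qquad \nu_0=N-|\mu|,\qquad \nu_i=\mu_i:=\sigma_i\bs_i\quad(1\leq i\leq p).
\end{equation}
Inserting $\mathsf m(\nu+k)$ into each term gives $\tau_j^\bullet$, the transseries for $\CZ_{N+j}\langle\Tr M\rangle_{N+j}$. We define $r_{N+j}$ and $s_{N+j}$ from these by \eqref{eq:rs}, and set $F=\log\tau_0$ and $R=r_N$. Appendix~\ref{app:closed} shows that \eqref{eq:string}--\eqref{eq:dF} then hold with $N$ an indeterminate, $n\in N+\BZ$, and $F$ in place of $\log\CZ_N$.

Since $x^k$ divides $B_{-k}(x)$, negative powers of $\sigma_i$ turn into positive powers of $\bs_i$. All our transseries are therefore power series in the $2p$ parameters $z=(\sigma,\bs)$,
\begin{equation}
\Phi=\sum_{\bn,\bbm\in\BN^p}\sigma^{\bn}\,\bs^{\bbm}\,\Phi^{(\bn,\bbm)} .
\end{equation}
The coefficients are the \textit{sectors}, exponentials and logarithms included. The one-instanton sectors are
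\begin{equation}\label{eq:one}
\begin{aligned}
F^{(e_i,0)}&=N\kappa_{e_i-e_0}\,\frac{\Xi((N-1)e_0+e_i)}{\Xi(Ne_0)}=N\kappa_{e_i-e_0}\,\gs\,E_i\,\big(1+O(\gs)\big),\\
F^{(0,e_i)}&=\kappa_{e_i-e_0}\,\frac{\Xi((N+1)e_0-e_i)}{\Xi(Ne_0)}=\kappa_{e_i-e_0}\,\gs\,E_i^{-1}\big(1+O(\gs)\big),
\end{aligned}
\end{equation}
where $E_i=\gs^{-N}\rme^{-a_i/\gs}$. More generally, the coefficient of $\sigma_i$ in $\log\tau_j$ starts exactly at order $\gs^{1-j}E_i$. The three terms of $\log R=\log\tau_1-2\log\tau_0+\log\tau_{-1}$ then start at different orders, so that $R^{(e_i,0)}\neq0$ as well.

\subsection{What Counts as a Relation}

Let $\BF$ be the fraction field of $\BC[N][[\gs]]$. Let $\BA$ be obtained from $\BF$ by freely adjoining $\log\gs$, $\gs^{-N}$ and the group of symbols $\rme^{-a/\gs}$ with $a\in\sum_i\BZ a_i$. All sectors lie in $\BA$. This field carries the commuting derivations $\partial$ and $\partial_N=\gs\partial_t$, the latter taken at fixed $\gs$. The field of $\partial$-constants of $\BA$ is
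\begin{equation}
C=\BC(N).
\end{equation}
This follows from the usual criterion for adjoining primitives and exponentials \cite{vdps03}: with respect to $\gs$, the function $1/\gs$ has no primitive in $\BF$, and $a/\gs^2-lN/\gs$ with $l\in\BZ$ is a logarithmic derivative in $\BF$ only for $a=l=0$.

Let $\BK_0$ be the fraction field of the ring of \textit{convergent} power series in $(t,\gs)$, embedded in $\BF$ by $t=\gs N$. Call $f\in\BA$ a \textit{primitive} if $\partial f\in\BK_0$, and an \textit{exponential} if $\partial f/f\in\BK_0$. Our field of coefficients is
\begin{equation}
\BK=\BK_0(\text{all primitives and all exponentials}).
\end{equation}
It is stable under $\partial$ and $\partial_N$, and contains $\log\gs$ and the $E_i$.

\paragraph{The 't~Hooft Expansion and Normalizations:}
By \eqref{eq:W}, for $\nu=Ne_0+O(1)$ the ratio $\Xi(\nu+k)/\Xi(\nu)$ is the product of a power of $\gs$, an exponential of order $1/\gs$, and a power series in $(t,\gs)$. The exponential lies in $\BK$ because the planar series $\mathcal G_0$ converges. Our sectors are thus the usual 't~Hooft expansions, with coefficient functions expanded around $t=0$. We have only absorbed Gamma functions and other factors independent of $\gs$ into the normalization. Restoring them is a change
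\begin{equation}\label{eq:norm}
\sigma_i\mapsto\chi_i(\mu)\,\sigma_i,\qquad\bs_i\mapsto\bar\chi_i(\mu)\,\bs_i,\qquad F\mapsto F+f(\mu),
\end{equation}
with power series $\chi_i,\bar\chi_i,f$ whose coefficients depend on $N$ alone. Stripping the sectors of their exponentials and logarithms is a change of the same form, with coefficients in $\BK$. Theorem~\ref{thm:main} below is unaffected by either. Indeed \eqref{eq:norm} acts on sectors and their derivatives in an invertible triangular way, and a differential field is linearly disjoint, over its own constants, from any new constants.

\subsection{Which Relations Actually Hold}

Collect the recursion coefficients in one sequence $w$, with $w_{2j-1}=r_{N+j}$ and $w_{2j}=s_{N+j}$. For $b\geq0$, let $\BL_b$ be generated over $\BK$ by all sectors of $F$ and of $w$ with $|\bbm|<b$, together with all their partial derivatives in $t$ and $\gs$. Thus $\BL_0=\BK$, and $\BL_1$ contains all sectors obtained by ordinary eigenvalue tunneling.

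\begin{theorem}\label{thm:main}
Let $V$ have degree $p+2\geq3$, have distinct critical points, and satisfy \eqref{eq:generic}. Let $\Phi$ be either $F$ or $R$. For every $b\geq0$, the family
\begin{equation}
\partial_t^j\,\Phi^{(\bn,\bbm)},\qquad j\geq0,\quad\bn,\bbm\in\BN^p,\quad|\bbm|\geq b,
\end{equation}
is algebraically independent over $\BL_b$.
\end{theorem}

For example, the perturbative free energy satisfies no algebraic differential equation in $t$ over $\BK$, although its Gaussian part $\log G_2(1+N)$ has been removed. Exponentiation is triangular as well, so the nonperturbative ratios $Z^{(\bn,\bbm)}/Z^{(0,0)}$ of partition-function sectors are also independent. The low-order factorization of the $(2,1)$ sector in \cite{mss22} therefore cannot be completed to an exact identity of this kind.

To keep track of $t$-derivatives, write $\widehat\Phi=\exp(\epsilon\,\partial_N)\,\Phi\in\BA[[z,\epsilon]]$, which amounts to replacing $N$ by $N+\epsilon$. Derivations of subfields of $\BA$ act on such series coefficient by coefficient. Vector fields and differential forms will always be in the $z$ directions, with $\epsilon$ as a parameter.

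\begin{theorem}\label{thm:galois}
Under the same hypotheses, let $\BS$ be generated over $\BK$ by the coefficients of $\widehat w$. There is a symplectic form $\omega$ with coefficients in $C[[z,\epsilon]]$ such that the equation
\begin{equation}
\delta\,\widehat w=\xi\,\widehat w
\end{equation}
defines a bijection between the $\BK$-derivations $\delta$ of $\BS$ which commute with $\partial$, and the vector fields $\xi$ with coefficients in $C[[z,\epsilon]]$ which preserve $\omega$. Moreover, the $\partial_t^jw_l^{(\bn,\bbm)}$ with $l\in\BZ$, $j\leq D$ and $|\bn|+|\bbm|\leq P$ generate a field of transcendence degree
\begin{equation}\label{eq:trdeg}
(D+1)\left[\binom{2p+P+1}{2p}-1\right]
\end{equation}
over $\BK$.
\end{theorem}

The version of both theorems for even potentials is given in subsection~\ref{sub:even}.

\section{Galois Symmetries of a Resonant Transseries}\label{sec:proof}

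In this section all transseries carry a hat, which we omit. They obey \eqref{eq:string}--\eqref{eq:dF} with $N$ replaced by $N+\epsilon$. The \textit{origin} is the point $z=0$, $\epsilon=0$. We write $F_0$ and $F_\alpha$ for the values there of $F$ and $\partial F/\partial z_\alpha$, so that the $F_\alpha$ are the $2p$ sectors \eqref{eq:one}. Finally $\BL=\bigcup_b\BL_b$. By \eqref{eq:toda} and \eqref{eq:dF}, this field is generated over $\BK$ by the coefficients of $w$ and $F$.

\subsection{The Linearized String Equations}

Set $u_l=w_l$ for even $l$ and $u_l=\log w_l$ for odd $l$; only variations of $u$ will be used. The string equations \eqref{eq:string} are the stationarity conditions of
\begin{equation}\label{eq:action}
\mathcal S=\frac1{\gs}\Tr V(L)-\sum_nn\log r_n .
\end{equation}
This is a formal sum, but each of its derivatives with respect to the $u_l$ is finite. Let $J$ be its Hessian, evaluated on the transseries. Expanding powers of $L$ in lattice paths shows that $J_{l,l'}=0$ when $l$ and $l'$ differ by more than $p$. It also shows that $J_{l,l+p}$ comes from a single path, and is a nonzero multiple of $1/\gs$ times a product of $r_n$'s. These entries are invertible, since $r_n=n\gs/V''(x_0)+O(\gs^2)$ at the origin. A solution of $J\phi=0$ is therefore fixed by $2p$ consecutive entries, which are arbitrary.

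Write the flow \eqref{eq:toda} as $\partial u_l=T_l(u)$, and let $Y$ be the band matrix $\partial T_l/\partial u_{l'}$. The sequences $\phi_\alpha=\partial u/\partial z_\alpha$ satisfy
\begin{equation}\label{eq:lin}
J\phi_\alpha=0,\qquad\partial\phi_\alpha=Y\phi_\alpha .
\end{equation}

\begin{lemma}\label{lem:frame}
The $\phi_\alpha$ form a basis of $\ker J$, both over $\BL[[z,\epsilon]]$ and over $\BS[[z,\epsilon]]$.
\end{lemma}

\begin{proof}
It suffices to prove linear independence at the origin. Take a relation with the fewest terms, scale one coefficient to $1$, and apply $\partial$. By \eqref{eq:lin} and minimality, all coefficients lie in $C$. At the origin the entries of $\phi_\alpha$ lie in $E_i^{\pm1}\BF$, with a different exponential for each $\alpha$. So some $\phi_\alpha$ would have to vanish there. But by \eqref{eq:dF}, $\partial F_\alpha$ is a linear combination of its entries, and $\partial F_\alpha\neq0$ by \eqref{eq:one}.
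\end{proof}

\subsection{An Algebraic Bridge Equation}\label{sub:bridge}

Let $\delta$ be any $\BK_0$-derivation of $\BL$. Applying it to the string equations gives $J\,\delta u=0$. By lemma~\ref{lem:frame} there are then a unique vector field $\xi$ and a unique series $h$, with coefficients in $\BL$, such that
\begin{equation}\label{eq:bridge}
\delta w=\xi\,w,\qquad\delta F=\xi\,F+h .
\end{equation}
By the \textit{coordinates} of $\delta$ we mean the Taylor coefficients of $\xi$ and $h$, the values $\delta f$ on primitives, and the values $\delta f/f$ on exponentials. They determine $\delta$ and depend $\BL$-linearly on it. Let $\fd$ be the Lie algebra of those $\delta$ which commute with $\partial$.

\begin{lemma}\label{lem:bridge}The coordinate tuples of the $\BK_0$-derivations of $\BL$ are the solutions of a system of linear equations with coefficients in $C$, each involving finitely many coordinates. The solutions with all coordinates in $C$ are exactly the elements of $\fd$.
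\end{lemma}

\begin{proof}
A tuple prescribes $\delta$ on generators of $\BL$, each value being a finite linear combination of coordinates. The prescription extends to a derivation if and only if it kills the differential of every polynomial relation among the generators. The admissible tuples are thus the annihilator of a space $\mathcal N$ of finitely supported vectors over $\BL$, and $\mathcal N$ is in turn their annihilator.

The commutator $[\partial,\delta]$ is again a $\BK_0$-derivation. By \eqref{eq:toda} and \eqref{eq:dF}, $\partial w$ and $\partial F$ are polynomials in $w$ over $\BK_0$, so $\delta$ acts on them as $\xi$. Comparing with the derivative of \eqref{eq:bridge} gives
\begin{equation}
[\partial,\delta]\,w=(\partial\xi)\,w,\qquad[\partial,\delta]\,F=(\partial\xi)\,F+\partial h .
\end{equation}
Similarly $[\partial,\delta]f=\partial(\delta f)$ for a primitive, and $[\partial,\delta]f/f=\partial(\delta f/f)$ for an exponential. So the coordinates of $[\partial,\delta]$ are the derivatives of those of $\delta$. This proves the second claim, and shows that $\mathcal N$ is stable under $\partial$. Now $\mathcal N$ is spanned by its vectors of minimal support. Scale one entry of such a vector to $1$. Its derivative lies in $\mathcal N$ and has smaller support, and so vanishes.
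\end{proof}

It follows that on any finite set of coordinates, every $\BK_0$-derivation agrees with an $\BL$-linear combination of elements of $\fd$. An element of $\fd$ shifts primitives by constants and rescales exponentials by constants. Hence, for $\delta_1,\delta_2\in\fd$, the commutator $[\delta_2,\delta_1]$ \textit{vanishes on $\BK$}, and by \eqref{eq:bridge} it has
\begin{equation}\label{eq:comm}
\xi=[\xi_1,\xi_2],\qquad h=\xi_1h_2-\xi_2h_1 .
\end{equation}

\paragraph{Three Visible Symmetries:}
For a function $H$ of $(z,\epsilon)$ set
\begin{equation}
X_H=\sum_{i=1}^p\left(\frac{\partial H}{\partial\bs_i}\frac{\partial}{\partial\sigma_i}-\frac{\partial H}{\partial\sigma_i}\frac{\partial}{\partial\bs_i}\right),\qquad\{H,H'\}=X_HH' .
\end{equation}
Up to a factor depending on $j$ but not on $k$, the $k$-th term of \eqref{eq:tau} contains the symbols adjoined to $\BF$ only through
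\begin{equation}\label{eq:symbols}
\prod_{i=1}^p\Big(\sigma_i\,E_i\,\exp\big((\mu_i+|\mu|-\epsilon)\log\gs\big)\Big)^{k_i},
\end{equation}
and $X_{\mu_i}$ multiplies this term by $k_i$. Consider the three $\BF$-derivations of $\BA$ listed below, each of which kills the other two kinds of symbol. They commute with $\partial$ and preserve $\BL$, and \eqref{eq:symbols} gives their vector fields:
\begin{align}
\rme^{-a/\gs}&\mapsto a\,\rme^{-a/\gs}: & \xi&=X_{a_1\mu_1+\cdots+a_p\mu_p},\label{eq:torus}\\
\gs^{-N}&\mapsto\gs^{-N}: & \xi&=X_{|\mu|},\qquad h=0,\label{eq:charge}\\
\log\gs&\mapsto1: & \xi&=X_{Q-\epsilon|\mu|},\qquad Q=\tfrac12\sum_i\mu_i^2+\tfrac12|\mu|^2.\label{eq:log}
\end{align}

Assign \textit{charge} $+1$ to $\sigma_i$ and $\partial/\partial\bs_i$, and charge $-1$ to $\bs_i$ and $\partial/\partial\sigma_i$. The coordinates attached to primitives and exponentials have charge $0$. Commutation with \eqref{eq:charge} multiplies each coordinate by its charge and preserves $\fd$. The equations in lemma~\ref{lem:bridge} may therefore be taken homogeneous, and \textit{$\fd$ contains the charge components of each of its elements}.

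\subsection{One Eigenvalue and One Anti-Eigenvalue}

The visible symmetries all fix the origin. We next find symmetries which move it, by looking at $N=1$ and $N=-1$. There the model reduces to one-dimensional integrals. Up to constant factors, the expansions of $\int\rme^{-V/\gs}\,\rmd x$ at its saddles are $\varphi_i=\Xi(e_i)$. They lie in the field $\BU$ generated by formal Laurent series in $\gs^{1/2}$ and the $\rme^{-V(x_i)/\gs}$. The following is proved in appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
For each $1\leq i\leq p$ there is a derivation $\delta_0$ of $\BU$ which kills all convergent series in $\gs$, and satisfies $\delta_0\,\partial^j\varphi_0=\partial^j\varphi_i$ for all $j\geq0$.
\end{lemma}

\begin{lemma}\label{lem:trans}
For each $\alpha$ there is an element of $\fd$ whose vector field equals $\partial/\partial z_\alpha$ at the origin.
\end{lemma}

\begin{proof}
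The values at the origin of the vector fields of $\fd$ form a subspace of $C^{2p}$. It is stable under the linear vector field \eqref{eq:torus}, whose eigenvalues $\pm a_i$ are distinct, so it is spanned by coordinate directions. Suppose the direction $\beta$ is missing. By lemma~\ref{lem:bridge}, the $\beta$-component of $\xi$ then vanishes at the origin for \textit{every} $\BK_0$-derivation $\delta$ of $\BL$.

For $j\geq1$, $\partial^jF$ is a polynomial in $w$ over $\BK_0$. Therefore $\delta\,\partial^jF_0=\sum_{\alpha\neq\beta}\xi^\alpha(0)\,\partial^jF_\alpha$. Let $\mathsf W$ be the $2p\times2p$ matrix with entries $\partial^jF_\alpha$, $1\leq j\leq2p$, with each column divided by its factor $E_i^{\pm1}$. Let $c_j$ be the cofactors of its column $\beta$. We obtain
\begin{equation}\label{eq:cofactor}
\sum_{j=1}^{2p}c_j\ \delta\,\partial^jF_0=0 .
\end{equation}
As this holds for all $\delta$, it is an identity between K\"ahler differentials over $\BK_0$. In characteristic zero such an identity does not depend on the ambient field. The $c_j$ and $\partial^jF_0$ lie in $\BC[N]((\gs))\subset\BF$, so \eqref{eq:cofactor} holds for every $\BK_0$-derivation from $\BF$ into any extension field.

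Suppose $z_\beta=\sigma_i$. Expanding around $N=1$ embeds $\BF$ in $\BU((N-1))$. Let $\delta$ act on each coefficient of this expansion as the derivation $\delta_0$ of lemma~\ref{lem:one}. For a convergent series in $(t,\gs)$ these coefficients are convergent in $\gs$, so $\delta$ kills $\BK_0$. All factors in \eqref{eq:cofactor} are regular at $N=1$. There $\partial^jF_0=\partial^j\log\varphi_0$, and so
\begin{equation}
\delta\,\partial^jF_0\,\big|_{N=1}=\partial^j\big(\varphi_i/\varphi_0\big).
\end{equation}
By \eqref{eq:one}, this is a nonzero multiple of column $\beta$ of $\mathsf W$ at $N=1$. Hence \eqref{eq:cofactor} says that $\det\mathsf W$ vanishes at $N=1$. But by \eqref{eq:one} again, the leading coefficient of $\det\mathsf W$ is $N^p$ times a nonzero multiple of the Vandermonde determinant of the $\pm a_i$. This is a contradiction.

If $z_\beta=\bs_i$, expand around $N=-1$ instead. The symmetry of $W$ shows that $\Xi(-e_i)$ is a constant multiple of $\varphi_i(-\gs)$. The second line of \eqref{eq:one} and lemma~\ref{lem:one}, applied to $-V$, give the same contradiction.
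\end{proof}

\subsection{From the Logarithm to All Hamiltonians}

Give \textit{weight} $1$ to each $z_\alpha$, weight $-1$ to $\partial/\partial z_\alpha$, and weight $2$ to $\epsilon$. The \textit{leading term} of a series or vector field is its part of lowest weight.

\begin{lemma}\label{lem:all}
Every nonzero vector field $X_H$, with $H\in C[z,\epsilon]$ homogeneous in weight, is the leading term of the vector field of an element of $\fd$.
\end{lemma}

\begin{proof}
By \eqref{eq:comm}, the leading terms span a graded Lie algebra. Let $\mathcal P$ be the space of polynomials $H$ for which $X_H$ belongs to it. Then $\mathcal P$ is closed under Poisson brackets. Write $S^m$ for the forms of degree $m$ in $z$. Lemma~\ref{lem:trans} gives $S^1\subset\mathcal P$, so $\mathcal P$ is closed under $z$-derivatives. By \eqref{eq:log} it contains $Q-\epsilon|\mu|$, which is homogeneous of weight $4$.

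The second derivative of $Q-\epsilon|\mu|$ with respect to $\sigma_i$ and $\sigma_j$ is a nonzero multiple of $\bs_i\bs_j$, for all $i$ and $j$. In the same way one obtains $\sigma_i\sigma_j$. The brackets of these give the $\sigma_i\bs_j$, so $\mathcal P$ contains $S^2\cong\mathfrak{sp}_{2p}$. The $S^m$ are irreducible, pairwise inequivalent representations of this algebra. The element $Q-\epsilon|\mu|$ has nonzero components in both $S^4$ and $\epsilon S^2$, so $\mathcal P$ contains both spaces, and by differentiation also $S^3$. Finally, irreducibility gives $\{S^3,S^m\}=S^{m+1}$ and $\{\epsilon S^2,\epsilon^jS^m\}=\epsilon^{j+1}S^m$ for all $m\geq1$.
\end{proof}

\subsection{Each Anti-Eigenvalue Brings New Functions}

We can now prove theorem~\ref{thm:main}. Since the fields $\BL_b$ form a tower, it is enough to treat the sectors with $|\bbm|$ exactly equal to $b$. Let $I$ be the ideal generated by the $\bs_i$.

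\paragraph{Symmetries Fixing $\BL_b$:}
We claim that for every homogeneous polynomial $H\in I^{b+1}$ there is a $\delta\in\fd$ such that
\begin{equation}\label{eq:claim}
\delta\,\BL_b=0,\qquad\xi=X_H+\text{higher weight},\qquad h\in I^{b+1}.
\end{equation}
Let $y=\sum_iy_i\bs_i$ be a nonzero linear form, let $H_1=y^{b+2}$, and let $H_2$ be any homogeneous polynomial. The brackets $\{H_1,H_2\}=(b+2)\,y^{b+1}\sum_iy_i\,\partial H_2/\partial\sigma_i$ span the polynomials in $I^{b+1}$, so we may assume $H=\{H_1,H_2\}\neq0$. Choose $\delta_1,\delta_2\in\fd$ with leading terms $X_{H_1}$ and $X_{H_2}$, by lemma~\ref{lem:all}. Replace $\delta_1$ by its component of charge $-(b+2)$, which has the same leading term. This charge forces the coefficients of $\xi_1$ into $I^{b+1}$, and $h_1$ into $I^{b+2}$.

Now put $\delta=[\delta_2,\delta_1]$. By \eqref{eq:comm}, its vector field has leading term $X_H$ and coefficients in $I^b$, and $h\in I^{b+1}$. By \eqref{eq:bridge}, $\delta$ kills all coefficients of $w$ and $F$ with $|\bbm|<b$. It also vanishes on $\BK$ and commutes with $\partial$. So it vanishes on $\BL_b$, which proves \eqref{eq:claim}.

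\paragraph{Independence:}
The $t$-derivatives of the sectors with $|\bbm|=b$ are, up to factors in $\BK$, the coefficients of the monomials $\sigma^{\bn}\bs^{\bbm}\epsilon^j$ in $\Phi$. Suppose they are algebraically dependent over $\BL_b$. Differentiating a relation of minimal degree gives a nonzero $\BL$-linear functional $\Lambda$ on $\BL[[z,\epsilon]]$, supported on finitely many monomials with $|\bbm|=b$, such that $\Lambda(\delta\Phi)=0$ whenever $\delta\,\BL_b=0$. Let $q$ be the largest weight in its support.

Take $H$ of weight $q+1$ and of degree exactly $b+1$ in $\bs$, with $\delta$ as in \eqref{eq:claim}. Then $\Lambda(h)=0$. Moreover $\xi\Phi$ starts in weight $q$, where it equals $X_H$ applied to the weight-one part of $\Phi$. Keeping the terms of degree $b$ in $\bs$, we find
\begin{equation}
\Lambda\left(\sum_{i=1}^p\Phi^{(e_i,0)}\,\frac{\partial H}{\partial\bs_i}\right)=0 .
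\end{equation}
By linearity this also holds for $H$ with coefficients in $\BL$. Since $\Phi^{(e_i,0)}\neq0$, the argument of $\Lambda$ is the derivative of $H$ in a nonzero constant direction. It can be any polynomial of weight $q$ and of degree $b$ in $\bs$. So $\Lambda$ vanishes in weight $q$, a contradiction. This proves theorem~\ref{thm:main}. \qed

\subsection{The Symplectic Form and the Count of Relations}

Let us prove theorem~\ref{thm:galois}. The action \eqref{eq:action} provides the two-form
\begin{equation}\label{eq:omega}
\omega=\sum_{l<0\leq l'}J_{l,l'}\ \rmd u_l\wedge\rmd u_{l'} .
\end{equation}
It is closed, since it equals $\rmd_-\rmd_+\mathcal S$, where $\rmd_-$ and $\rmd_+$ differentiate in the variables with $l<0$ and $l\geq0$. Only $u_{-p},\dots,u_{p-1}$ have their differentials in it, and the $p\times p$ block of $J$ which occurs is triangular with invertible diagonal. By lemma~\ref{lem:frame}, $\omega$ is nondegenerate.

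\paragraph{Conservation:}
The flow \eqref{eq:toda} has the Lax form $\partial L=[V(L)_-,L]$, with $V(L)_-$ the strictly lower-triangular part. It therefore changes $\Tr V(L)$ by a telescoping sum. Summing by parts, it changes $\sum_nn\log r_n$ by $\Tr V(L)$, which cancels the explicit $\partial$-derivative of $\mathcal S$. So the total derivative of $\mathcal S$ is a telescoping sum, for arbitrary values of the $u_l$, and is killed by every $\partial/\partial u_l$. Differentiating it twice and then imposing the string equations gives
\begin{equation}
\partial J+Y^{\mathsf T}J+JY=0 .
\end{equation}
Let $\Pi$ be the projection onto $l\geq0$. The components of $\omega$ are $\omega_{\alpha\beta}=\phi_\alpha^{\mathsf T}(J\,\Pi\,\phi_\beta)$, where the vector in parentheses has finite support. With \eqref{eq:lin} we get
\begin{equation}
\partial\omega_{\alpha\beta}=\phi_\alpha^{\mathsf T}\big(J\,[\Pi,Y]\,\phi_\beta\big)=0,
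\end{equation}
because $[\Pi,Y]\phi_\beta$ has finite support, $J$ is symmetric and $J\phi_\alpha=0$. Thus $\omega$ has coefficients in $C[[z,\epsilon]]$.

\paragraph{The Galois Lie Algebra:}
As in subsection~\ref{sub:bridge}, each $\BK$-derivation $\delta$ of $\BS$ has a vector field $\xi$, whose coefficients lie in $C[[z,\epsilon]]$ exactly when $\delta$ commutes with $\partial$. Since $\omega$ is built from $w$, its Lie derivative along $\xi$ equals $\delta\omega$, which is zero. So $\xi$ preserves $\omega$.

Conversely, commutators of elements of $\fd$ restrict to $\BK$-derivations of $\BS$. Every polynomial is a $z$-derivative, so by lemma~\ref{lem:all} their leading terms include all homogeneous $X_H$. The vector fields preserving $\omega$ correspond to their Hamiltonians in $C[[z,\epsilon]]/C[[\epsilon]]$. Hence, weight by weight, their leading terms span a space of the same dimension as the $X_H$, and so the same space. Subtracting leading terms repeatedly, any $\omega$-preserving $\xi$ is approximated to arbitrary weight by the vector fields of such derivations. Each condition for $\xi$ to define a derivation involves finitely many of its coefficients, so $\xi$ itself defines one. This proves the bijection.

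\paragraph{The Count:}
The transcendence degree of a subfield of $\BS$ over $\BK$ is the dimension of the space of restrictions to it of $\BK$-derivations of $\BS$. By lemma~\ref{lem:frame}, the restriction of $\delta$ to the subfield in the theorem is equivalent to the jet of $\xi$ of order $P$ in $z$ and order $D$ in $\epsilon$. We have just shown that the jets which occur are those of all Hamiltonian vector fields. They are counted by the monomials of degree between $1$ and $P+1$ in $z$ and at most $D$ in $\epsilon$, which gives \eqref{eq:trdeg}. \qed

\section{Examples and Checks}\label{sec:examples}

\subsection{The Cubic Matrix Model}

For $V=\frac12x^2-\frac\lambda6x^3$ with $\lambda\neq0$ we have $p=1$, $x_1=2/\lambda$ and $a_1=2/(3\lambda^2)$, so \eqref{eq:generic} holds. By \eqref{eq:trdeg}, the sectors of the recursion coefficients with at most $0,1,2,3$ instantons contain exactly $2,5,9,14$ independent functions.

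Let us compare \eqref{eq:tau} with the data which \cite{mss22} obtains from the string equation. At fixed $N$ and small $\gs$ we find
\begin{equation}
\begin{gathered}
F^{(1,0)}F^{(0,1)}=-\frac{\lambda^4}{16}\,t\gs+\cdots,\qquad F^{(1,1)}=-\frac{2}{3\lambda^2\gs}-N\log\gs+\cdots,\\
F^{(2,1)}=2\log\gs\,F^{(1,0)}+\text{terms without logarithm}.
\end{gathered}
\end{equation}
At small $t$, appendix~D of \cite{mss22} gives $\lambda^4t\gs/16$ for the first quantity and $(\frac{2}{3\lambda^2}+t\log t+O(t))/\gs$ for the second. Its logarithm is $\frac12\log(f(t)/\gs^2)$ with $f(t)\propto t^{-2}$, which contributes $-2\log\gs$ at fixed $N$. All three agree with ours under the single identification $\sigma\bs=-\sigma_1\sigma_2$ with the parameters used there.

\subsection{Even Potentials and the Quartic Matrix Model}\label{sub:even}

Some hypothesis like \eqref{eq:generic} is needed. If $V$ is even and $x_0=0$, the one-instanton sectors at two opposite saddles coincide. In this case one uses the symmetric transseries, as in \cite{asv11,mss22}. It is \eqref{eq:tau} with the same parameters $\sigma_i,\bs_i$, and the same square root of $V''$, at $x_i$ and at $-x_i$. Reflection symmetry then gives $s_n=0$, and we set $w_l=r_{N+l}$.

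\begin{theorem}\label{thm:even}
Let $V$ be even, of degree $2p+2\geq4$, with distinct critical points $x_0=0,\pm x_1,\dots,\pm x_p$. Suppose that $x_0,x_1,\dots,x_p$ satisfy \eqref{eq:generic}. Then the conclusions of theorems~\ref{thm:main} and~\ref{thm:galois} hold for the symmetric transseries.
\end{theorem}

\begin{proof}
Appendix~\ref{app:closed} does not use \eqref{eq:generic}, so \eqref{eq:string}--\eqref{eq:dF} hold. Four points in the proofs change. First, with $u_l=\log r_{N+l}$, the Hessian of \eqref{eq:action} restricted to $s_n=0$ again has bandwidth $p$ and invertible extreme entries. Second, the one-instanton sectors are doubled. Third, $\nu_0=N-2|\mu|$, so $|\mu|$ is replaced by $2|\mu|$ in \eqref{eq:symbols}, and \eqref{eq:log} holds with $Q=\frac12\sum_i\mu_i^2+|\mu|^2$. The second derivatives used in lemma~\ref{lem:all} remain nonzero. Fourth, lemma~\ref{lem:one} needs a different last step, which is given in appendix~\ref{app:one}. The rest is unchanged.
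\end{proof}

The quartic potential $V=\frac12x^2-\frac\lambda{24}x^4$ with $\lambda\neq0$ satisfies these hypotheses, with $p=1$ and $a_1=3/(2\lambda)$. Here
\begin{equation}
\begin{gathered}
F^{(1,0)}F^{(0,1)}=-\frac{\lambda^2}{18}\,t\gs+\cdots,\qquad F^{(1,1)}=-\frac{3}{\lambda\gs}-2N\log\gs+\cdots,\\
F^{(2,1)}=3\log\gs\,F^{(1,0)}+\text{terms without logarithm}.
\end{gathered}
\end{equation}
The corresponding data in \cite{mss22} are $\lambda^3t\gs/108$, $(\frac12+\frac\lambda3t\log t+O(t))/\gs$, and $\frac\lambda{12}\log(f(t)/\gs^2)$ with $f(t)\propto t^{-4}$. Again all three agree, now with $\sigma\bs=-\frac\lambda6\sigma_1\sigma_2$.

\appendix

\section{On the Closed Form of the Transseries}\label{app:closed}

This appendix shows that \eqref{eq:tau} solves \eqref{eq:string}--\eqref{eq:dF}. We only assume that the critical points are distinct, and at first leave all of $\sigma_0,\dots,\sigma_p$ and $\nu_0,\dots,\nu_p$ free.

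\paragraph{Integer Filling Numbers:}
Fix a generic phase of $\gs$, and let $\Gamma_i$ be the steepest-descent contour through $x_i$. On the contour $\sum_i\eta_i\Gamma_i$ one has $\CZ_n=\sum_{|\nu|=n}\eta^\nu\CZ(\nu)$. For generic $\eta$ these do not vanish, and \eqref{eq:string}--\eqref{eq:dF} hold. Fix $\nu\in\BN^{p+1}$ and put $N=|\nu|$. The ratios $\kappa_{\nu+k}/(\kappa_\nu\kappa_k)$ and the powers $\Gamma(1+\nu_i)^{k_i}$ are exponentials of linear functions of $k$. Also, $B_{k_i}(\nu_i)=0$ when $\nu_i+k_i<0$. By \eqref{eq:multicut}, the expansion of $\CZ_{N+j}$ is therefore $\tau_j$ times a factor independent of $j$ and $\gs$, with each $\sigma_i$ a nonzero constant multiple of $\eta_i$. The same holds for $\tau_j^\bullet$.

\paragraph{Arbitrary Filling Numbers:}
Take one of the equations and clear its denominators. It becomes a homogeneous polynomial relation between finitely many $\tau_j$, $\tau_j^\bullet$ and their $\partial$-derivatives. With $\zeta_i=\sigma_i\,\gs^{\nu_i}\rme^{-V(x_i)/\gs}$ we have
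\begin{equation}\label{eq:theta}
\frac{\tau_j}{\Xi(\nu)}=\sum_{|k|=j}\zeta^k\,\gs^{k^2/2}\,\kappa_k\prod_iB_{k_i}(\nu_i)\ \rme^{W(\nu+k)-W(\nu)} .
\end{equation}
Only finitely many $k$ contribute at each order in $\gs$, and the coefficients are polynomial in $\nu$. The coefficients of $\partial\log\Xi(\nu)$ and $\partial\log\zeta_i$ are polynomial in $\nu$ as well. So after dividing the relation by a power of $\Xi(\nu)$, the coefficient of each monomial in $\zeta$ and $\gs^{1/2}$ is a polynomial in $\nu$. It vanishes at all lattice points with large entries, because there the relation holds identically in $\eta$. Hence it vanishes identically.

Finally, consider series like \eqref{eq:theta}, with finitely many $k$ at each order in $\gs$, in which the coefficient of $\zeta^k$ is divisible by $\nu_i^{-k_i}$ whenever $i\geq1$ and $k_i<0$. Those of fixed degree $|k|$ are closed under $\partial$, and multiply according to their degrees. The substitution \eqref{eq:subst} respects these operations, since only finitely many terms contribute to each monomial in $z$. It turns $\tau_j$ into $\Xi(\nu)\,(\gs^{1/2}\zeta_0)^j$ times an invertible element of $\BA[[z]]$. We may therefore restore the denominators.

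\section{On the Galois Group of a One-Dimensional Integral}\label{app:one}

This appendix proves lemma~\ref{lem:one}. Conditions like \eqref{eq:generic} are a standard way to force large Galois groups for Fourier transforms \cite{k90}; we give a direct argument.

The moments $\int x^j\rme^{-V/\gs}\,\rmd x$ with $0\leq j\leq p$ satisfy a first-order linear system over $\BC(\gs)$. The $\varphi_i$ are linearly independent, since their exponentials differ. They therefore span the solutions of a linear differential equation of order $p+1$, and generate inside $\BU$ its Picard--Vessiot field over the convergent Laurent series. The Lie algebra $\mathfrak g$ of the Galois group consists of the derivations of this field which kill convergent series and commute with $\partial$. Let $\mathsf E_{ij}$ send $\varphi_j$ to $\varphi_i$ and the other basis vectors to zero. It suffices to show $\mathsf E_{i0}\in\mathfrak g$, since any derivation extends to $\BU$.

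We use two classical facts. The Stokes automorphisms are unipotent elements of this Galois group, by Ramis' theorem \cite[Theorem~8.10]{vdps03}. And in a generic direction, the Borel sum of $\varphi_i$ is a constant multiple of the integral over $\Gamma_i$ \cite{p83}.

The derivation $\rme^{-a/\gs}\mapsto a\,\rme^{-a/\gs}$ shows that $\text{diag}(V(x_0),\dots,V(x_p))\in\mathfrak g$. By \eqref{eq:generic}, its adjoint action has distinct nonzero eigenvalues on the $\mathsf E_{ij}$ with $i\neq j$. So $\mathfrak g$ is spanned by diagonal matrices and some of the $\mathsf E_{ij}$. Let $\mathcal I$ consist of $0$ and of those $i$ with $\mathsf E_{i0}\in\mathfrak g$. The span of the $\varphi_i$ with $i\in\mathcal I$ is stable under $\mathfrak g$, and hence under all Stokes automorphisms. The formal monodromy is $-1$. It follows that the span of the integrals over the $\Gamma_i$, $i\in\mathcal I$, is invariant under the actual monodromy around $\gs=0$.

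The potential has $p+2$ valleys at infinity, which this monodromy permutes cyclically. Assigning to a contour the difference of its end valleys identifies the space of integrals with the vectors of sum zero in $\BC^{p+2}$. Regard the $\Gamma_i$ with $i\in\mathcal I$ as edges of a graph on the valleys. Their span consists of the vectors with sum zero on each connected component. So the partition into components is cyclically invariant, and its blocks are the cosets of a subgroup of $\BZ/(p+2)\BZ$. This subgroup is nontrivial, because $0\in\mathcal I$. If it were proper, two blocks would interlace on the circle at infinity, and two of the $\Gamma_i$ would cross. But for a generic phase of $\gs$ these contours are disjoint. So the graph is connected, and $\mathcal I=\{0,\dots,p\}$.

\paragraph{Even Potentials:}
Under the hypotheses of theorem~\ref{thm:even}, use the $p+1$ even moments $x^{2j}$, $0\leq j\leq p$. As before, the span of the integrals with $i\in\mathcal I$ is invariant under monodromy. The contour $\Gamma_0$ is symmetric, so its integral is twice the integral from $0$ to one valley. The monodromy then produces the integrals from $0$ to every valley, and these span all solutions. Again $\mathcal I=\{0,\dots,p\}$. \qed

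\end{document}
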